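# Horizon-Free Offline Policy Evaluation without a Shared MDP: Coverage Becomes the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2021) showed that in a time-homogeneous Markov Decision Process (MDP) with total reward at most 1, a policy can be evaluated from $K$ logged episodes with error $\tilde O(1/\sqrt{Kd_m})$, where $d_m$ is the smallest visiting frequency of a state-action pair. This is the bandit rate. In a bandit, it persists when every sample comes from a different individual. We determine how much of it persists in an MDP. Each episode is generated by its own MDP, drawn from an unknown population, and each episode by itself has coverage $d_m$. We prove the following.

- Every estimator has worst-case error $\tilde\Omega(K^{-d_m})$, even with two states, two actions and a known behavior policy. Constant accuracy requires $e^{1/d_m}$ episodes instead of $\tilde O(1/d_m)$.
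- This exponent is exact. For every population of tabular MDPs and every Markov policy, error $\tilde O(K^{-d_m})$ is attainable once the horizon $H$ exceeds a polylogarithm of $K$. The bound does not depend on $H$.
- If the target policy has one bit of memory, the rate drops to $\tilde\Theta(K^{-d_m/2})$. Further memory does not lower the exponent.

The upper bound rests on a recursion that controls value functions under complex transition probabilities.

## 1 Introduction

Offline policy evaluation (OPE) estimates the value of a policy from episodes collected by other policies. Ren et al. (2021) proved that a long horizon is almost free in this task. If the MDP is time-homogeneous and the total reward is at most 1, the plug-in estimator needs $\tilde O(1/(d_m\epsilon^2))$ episodes. They gave a matching lower bound and concluded that offline reinforcement learning is no harder than its bandit counterpart. Apart from logarithms, their theorem can therefore be improved only by weakening its assumptions, a direction they left open.

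The comparison with bandits treats one episode as one sample. In medicine, education and recommendation, an episode is a person, and different people have different dynamics. Bandit guarantees are unaffected by this, because a mixture of bandits is a bandit. A mixture of MDPs is not an MDP on the same states, and the horizon-free argument pools all $KH$ transitions into one model. This raises a question:

> *How much of the horizon-free guarantee remains when the episodes do not share one MDP?*

We keep the bound on the total reward and strengthen coverage so that it holds within every episode. Our answers are as follows.

- The bandit rate is lost. The minimax error is $K^{-d_m}$ up to powers of $\log K$ (Theorems 1 and 2). With only $J\ge2$ types of individuals, $\Omega_J(d_m^{-(4J-6)}\epsilon^{-2})$ episodes are already necessary (Proposition 3).
- Freedom from the horizon is kept. It requires no bound on the number of types, no separation between them and no mixing assumption.
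- The same rate governs optimization over a finite policy class (Theorem 4). For history-dependent policies the exponent is exactly halved (Theorem 5).

**Technique Overview.** The hard instance of Ren et al. has a state that is left with probability about $\lambda/H$. The target policy may stay there for $H$ steps, while the log observes each individual there only $d_mH$ times. If $\lambda$ varies across individuals, we must extrapolate a survival curve by a factor $1/d_m$, whatever the value of $H$. This is the difficulty behind predicting unseen species (Polyanskiy and Wu, 2019), and it yields our lower bound.

The main work is to show that no MDP is harder than this one. In the coordinates $\sqrt{HP}$, the attainable exponent is governed by how fast the value grows in imaginary directions. Summing absolute values over paths gives the exponent $d_m/2$. For Markov policies we instead track a disc in $\mathbb C$ containing the value function and recenter it at every step. This halves the growth and gives the exponent $d_m$.

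**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 treat evaluation and optimization. Section 6 treats memory and anchor points, and Section 7 concludes. The appendices contain all proofs.

## 2 Related Work

| Analysis | MDPs in the population | Target policy | Episodes |
|---|---|---|---|
| Ren et al. (2021) | One | Markov | $\tilde\Theta(d_m^{-1}\epsilon^{-2})$ |
| This work | $J\ge2$ | Markov | $\Omega_J(d_m^{-(4J-6)}\epsilon^{-2})$ |
| This work | Unrestricted | Markov | $\tilde\Theta(\epsilon^{-1/d_m})$ |
| This work | Unrestricted | History-dependent | $\tilde\Theta(\epsilon^{-2/d_m})$ |

*Table 1: Episodes needed for small error $\epsilon$. The last two rows assume $H\ge\mathrm{polylog}(1/\epsilon)$. Their hidden constants and powers of $\log(1/\epsilon)$ depend on $d_m$ but not on $H$.*

**Horizon-Free Reinforcement Learning.** Jiang and Agarwal (2018) asked whether the horizon matters once the total reward is normalized. Online bounds with logarithmic or no dependence on $H$ followed (Wang et al., 2020; Li et al., 2021; Zhou et al., 2026). Offline bounds were given by Ren et al. (2021) and extended to general model classes by Wang et al. (2024). All of these use one MDP for all episodes.

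**Heterogeneous Populations.** Our model is a latent MDP with arbitrarily many contexts. With $J$ contexts, Kwon et al. (2021) proved an online lower bound exponential in $J$. Kwon et al. (2024) obtained online guarantees for constant $J$ through an OPE lemma that covers several time steps jointly. Other approaches cluster well-separated MDPs (Kausik et al., 2023) or impose a latent factor structure (Bian et al., 2023). We know of no earlier horizon-free rate for unrestricted populations.

**Estimating the Unseen.** The closest technical work is that of Polyanskiy and Wu (2019), which follows Orlitsky et al. (2016). From $n$ observations, they predict the number of new species in the next $rn$ observations with optimal normalized error $n^{-\min\{1/(r+1),1/2\}}$, up to logarithms. Our two-state instance corresponds to $r+1=1/d_m$. Its exponent, and the idea of building hard mixtures from analytic functions, come from that line of work. We give a self-contained construction whose constants are uniform in $d_m$.

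Our estimator uses the classical spectral cutoff for deconvolution (see Butucea and Comte, 2009). The new ingredients are the growth bound for value functions and the horizon-free reduction of an arbitrary tabular MDP to deconvolution.

## 3 Problem Setup

**Notation.** Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the total variation norm of a signed measure. $\mathrm{Exp}(b)$ is the exponential law with rate $b$.

### 3.1 Populations of Markov Decision Processes

Fix $S$ states, $A$ actions, a horizon $H$ and a known initial distribution $\mu$. An MDP $M$ assigns to each pair $(s,a)$ a law for the next state and a law for a nonnegative reward. These two are drawn independently, and neither law depends on the step.

A *Markov* policy $\pi=(\pi_1,\dots,\pi_H)$ may be randomized and nonstationary. A *history-dependent* policy may also use past states, actions and rewards. We write $v^\pi_M$ for the expected total reward.

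A *population* is a probability distribution $\nu$ over MDPs. The quantity to estimate is
$$v^\pi(\nu)=\mathbb E_{M\sim\nu}\,v^\pi_M .$$
The model of Ren et al. is the case where $\nu$ is a point mass.

### 3.2 Offline Data

The data are $K$ independent episodes. For episode $k$, an MDP $M_k\sim\nu$ is drawn and a behavior policy is run in it for $H$ steps. The learner sees the trajectory but not $M_k$.

In our upper bounds, the behavior policy may be unknown, history-dependent and dependent on $M_k$. In our lower bounds, it is known, Markov and the same for everyone.

## 4 Offline Policy Evaluation

### 4.1 The Estimator

The pooled plug-in estimator evaluates $\pi$ in an averaged MDP, and it can have constant bias. We instead compute one statistic $X_k$ from each episode and return $\hat v^\pi=K^{-1}\sum_kX_k$.

A small part of the episode gives a rough estimate of its MDP. Near that estimate, we approximate the value by a combination of low-frequency cosines in the coordinates $\sqrt{HP}$. The rest of the episode estimates these cosines without bias. Appendix A gives the formula. We make no claim about running time.

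### 4.2 Theoretical Guarantee

**Assumption 1 (Bounded Total Reward).** In $\nu$-almost every MDP, every policy collects total reward at most 1 almost surely.

**Assumption 2 (Per-Episode Coverage).** The number $m=d_mH$ is a known positive integer. Almost surely, every episode visits every state-action pair at least $m$ times.

Assumption 2 implies the coverage condition $n(s,a)\ge KHd_m$ of Ren et al. It also forces $SA\le1/d_m$.

**Theorem 1.** *Let $d_m\le1/2$. There is a constant $C$, depending only on $d_m$, with the following property. Suppose that Assumptions 1 and 2 hold, $K\ge3$ and $H\ge C\log^5K$. Then for every Markov policy $\pi$, with probability at least $1-\delta$,*
$$|\hat v^\pi-v^\pi(\nu)|\le C\,(\log K)^{6S^2A}\,K^{-d_m}\sqrt{\log(2/\delta)} .$$
*The bound still holds if each episode violates Assumption 2 with probability at most $K^{-1/2}$.*

The next theorem shows that the exponent cannot be improved. From now on, $\ell=1+d_m\log K$ and $c_0>0$ is an absolute constant.

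**Theorem 2.** *Let $d_m\le1/6$ and $H\ge2\ell$. There are two populations $\nu_+,\nu_-$ with $S=A=2$, a behavior policy and a stationary deterministic policy $\pi$ such that Assumptions 1 and 2 hold and*
$$\inf_{\hat v}\ \max_{\nu\in\{\nu_+,\nu_-\}}\mathbb P_\nu\Big(|\hat v-v^\pi(\nu)|\ge c_0\,\ell^{-3}K^{-d_m}\Big)\ge\frac14 .$$

**Remark.** If $K\le e^{1/d_m}$, then $\ell\le2$ and the error is at least an absolute constant. The heterogeneity responsible for this is very small. Each transition law is within $\lambda/H$ in total variation of one fixed deterministic law, and the distribution of $\lambda$ does not depend on $H$.

The same instance shows that a few types are already costly, and that Theorem 1 needs a long horizon.

**Proposition 3.** *Let $d_m\le1/6$. For every $H$ and $K$, the conclusion of Theorem 2 holds, for suitable populations, with $c_0\ell^{-3}K^{-d_m}$ replaced by either of the following:*

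*(a) $c_J\min\{1,\ d_m^{-(2J-3)}K^{-1/2}\}$, where each population has at most $J\ge2$ MDPs and $c_J>0$ depends only on $J$;*

*(b) $(2e)^{-(m+1)}/(2H)$.*

**Remark.** By (b), the value is not identifiable at any fixed horizon, and the rate of Theorem 1 requires $H=\Omega(\log K)$. In this model a long horizon helps.

### 4.3 Proof Sketch

After rounding the rewards, an MDP is a stochastic matrix $P=(P_{xy})$. Its rows are indexed by pairs $x=(s,a)$. Its columns are indexed by outcomes $y=(r,s')$ in a finite set $\mathcal Y$, with $0\le r\le1/m$. Summing over trajectories expresses the value as a polynomial $v^\pi(P)$, which we may evaluate at complex matrices.

**Lemma 1 (Growth of the Value).** *Let $P$ be a complex matrix whose rows sum to 1, and let $\rho_x=\sum_y|P_{xy}|$. Then*
$$|v^\pi(P)|\le\frac2{d_m}\exp\Big(\frac{\kappa H}2\sum_x(\rho_x-1)\Big),$$
*with $\kappa=1$ if $\pi$ is Markov and $\kappa=2$ if $\pi$ is history-dependent.*

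In the coordinates $w=\sqrt{HP}$, Lemma 1 gives growth $e^{\kappa|\mathrm{Im}\,w|^2}$, in which $H$ no longer appears. The local Fourier transform of the value therefore decays like $e^{-|\omega|^2/(4\kappa)}$.

One episode estimates frequency $\omega$ with a statistic of size about $e^{|\omega|^2/(8d_m)}$. Cutting off at $|\omega|^2=4d_m\log K$ makes both the bias and the standard deviation about $K^{-d_m/\kappa}$.

For the lower bound, an episode reveals no more than a $\mathrm{Poi}(d_m\lambda)$ variable. The value is an average of the Laplace transform of the law of $\lambda$ over $[0,1]$, up to an affine change. We construct two laws whose Poisson mixtures are indistinguishable but whose Laplace transforms differ by about $K^{-d_m/t}$ at $t$.

## 5 Offline Policy Optimization

Given a finite class $\Pi$ of Markov policies, let $\hat\pi$ maximize $\hat v^\pi$ over $\Pi$.

**Theorem 4.** *Under the conditions of Theorem 1, with probability at least $1-\delta$,*
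$$\max_{\pi\in\Pi}v^\pi(\nu)-v^{\hat\pi}(\nu)\le2C(\log K)^{6S^2A}K^{-d_m}\sqrt{\log(2|\Pi|/\delta)} .$$
*Under the conditions of Theorem 2, there is a class of two stationary policies such that every selection rule loses at least $c_0\ell^{-3}K^{-d_m}$, with probability at least $1/4$, under one of $\nu_\pm$.*

## 6 Extensions to Policies with Memory and to Anchor Points

The factor $\kappa$ in Lemma 1 reflects a real difference between the two kinds of policy.

**Theorem 5.** *(a) Suppose the rewards lie in a known finite set $\mathcal R$. Then Theorem 1 holds for every history-dependent policy with the bound*
$$C(\log K)^{3|\mathcal R|S^2A}K^{-d_m/2}\sqrt{\log(2/\delta)},$$
*where $C$ depends only on $d_m$ and $|\mathcal R|$.*

*(b) Let $d_m\le1/3$ and $H\ge2\ell$. The conclusion of Theorem 2 holds with the larger error $c_0\ell^{-3}K^{-d_m/2}$ for an instance with $S=1$, $A=3$ and $|\mathcal R|=2$. Its target policy uses only the step number and one bit of memory.*

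Thus one bit of memory squares the sample complexity, up to logarithms.

Now suppose the MDPs are linear with a common set $\mathcal K$ of anchor pairs. That is, there are known probability vectors $\theta^{s,a}$ on $\mathcal K$ such that, in each MDP, the transition law and mean reward of $(s,a)$ are the $\theta^{s,a}$-averages of those of the anchors.

**Theorem 6.** *In this model, let Assumption 2 be required only at the anchors. Then Theorem 1 holds for every stationary policy with $S^2A$ replaced by $|\mathcal K|^2$.*

## 7 Conclusion

The guarantee of Ren et al. combines freedom from the horizon with the bandit rate. When episodes come from different MDPs, the first survives and the second does not: the error changes from $(Kd_m)^{-1/2}$ to $K^{-d_m}$.

Two questions remain open. We do not know whether the power of $\log K$ in Theorem 1 must grow with $S$ and $A$. We also have not determined the rate for optimization over all Markov policies.

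## A Proof of the Upper Bounds

In the appendices we write $d=d_m$. We prove Theorem 1 ($\kappa=1$) and Theorem 5(a) ($\kappa=2$) together. Lemmas 1, 2 and 5 are proved in Appendix C.

Let $L=\log K$. Constants $C$ depend only on $d$, and also on $|\mathcal R|$ when $\kappa=2$. They may change from line to line. We assume $L\ge\max\{6,1/d\}$, since otherwise the estimate 0 satisfies the bound. We also assume $H\ge C_0L^5$ for a sufficiently large constant $C_0$.

### A.1 Reduction to Independent Samples

Some state-action path that visits every pair $m$ times has positive probability in $M$. It also has positive probability under the policy that plays its action sequence regardless of the observations. Under that policy the rewards are independent given the path. By Assumption 1, their essential suprema sum to at most 1. Hence every reward lies in $[0,1/m]$.

For a Markov policy, replace each reward $r$ by $\mathrm{Bernoulli}(mr)/m$. This preserves the value. For Theorem 5(a), keep the rewards and discard the elements of $\mathcal R$ above $1/m$. In both cases the MDP is a stochastic matrix $P$ as in Section 4.3, with $D=SA|\mathcal Y|$ entries. Every such matrix has value in $[0,1/d]$.

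Given $M$, generate the episode from independent infinite tapes, one for each pair $x$, with i.i.d. entries drawn from row $x$ of $P$. The $i$th visit to $x$ reads the $i$th entry of its tape. Under Assumption 2, the learner sees the first $m$ entries of every tape, whatever the behavior policy. The estimator uses nothing else from the episode.

### A.2 A Local Estimator

**Lemma 2 (Unbiased Cosines).** *For an integer $N\ge0$, let*
$$p_N(t)=\sum_{i=0}^N\frac{(-4t^2)^i}{(2i)!}\,N(N-1)\cdots(N-i+1).$$
*If $N\sim\mathrm{Poi}(\theta)$, then $\mathbb E\,p_N(t)=\cos(2t\sqrt\theta)$. For all $N$ and all real $t$, we have $|p_N(t)|\le2(1+t^2)e^{t^2/2}$.*

For a stochastic matrix $P$, let $w(P)=(\sqrt{HP_{xy}})\in\mathbb R_+^D$. Set
$$\varrho=L\sqrt{D/d},\qquad d'=d(1-3/L).$$

**Lemma 3 (Local Estimator).** *For every stochastic matrix $P^0$ there is a function $g:\mathbb Z_{\ge0}^D\to\mathbb R$ with the following properties.*

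*(i) $\sup|g|\le CL^{3D}K^{1/2-d/\kappa}$.*

*(ii) Let $P$ be stochastic with $|w(P)-w(P^0)|\le\varrho$, and let $N_{xy}\sim\mathrm{Poi}(d'HP_{xy})$ be independent. Then $|\mathbb E\,g(N)-v^\pi(P)|\le CL^{3D}K^{-d/\kappa}$.*

*Proof.* Write $w=w(P)$ and $w^0=w(P^0)$.

**Step 1: An entire extension.** Fix $y_0\in\mathcal Y$ and let $\tau=\log(HK)$. For $z\in\mathbb C^D$, put $q_x=H^{-1}\sum_yz_{xy}^2$ and
$$\tilde P(z)_{xy}=\frac{z_{xy}^2}H\int_0^\tau e^{-tq_x}\,\mathrm dt+e^{-\tau q_x}\mathbf 1\{y=y_0\},\qquad f(z)=v^\pi(\tilde P(z)).$$
The rows of $\tilde P(z)$ sum to 1. The function $f$ is entire and even in each coordinate.

The matrix $\tilde P(w)$ follows $P$, except that at each step it returns $y_0$ with probability $e^{-\tau}$. Coupling the two processes gives
$$|f(w)-v^\pi(P)|\le He^{-\tau}/d=1/(dK).\tag{1}$$

Let $z=\alpha+i\beta$ with $\alpha,\beta\in\mathbb R^D$, and let $\alpha_x,\beta_x$ denote their rows. Define
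$$\Lambda_x=\mathrm{Re}\,q_x=\frac{|\alpha_x|^2-|\beta_x|^2}H,\qquad I_x=\int_0^\tau e^{-t\Lambda_x}\,\mathrm dt .$$
Then
$$\sum_y|\tilde P(z)_{xy}|\le\Big(\Lambda_x+\frac{2|\beta_x|^2}H\Big)I_x+e^{-\tau\Lambda_x}=1+\frac{2|\beta_x|^2I_x}H .$$
Lemma 1 therefore gives $|f(z)|\le(2/d)\exp(\kappa\sum_x|\beta_x|^2I_x)$.

Suppose $|\beta|^2\le L$. We always have $\tau\Lambda_x\ge-\tau L/H\ge-1$, so $I_x\le e\tau$. If also $|\alpha-w^0|\le\sqrt H/L$, then $|w^0_x|=\sqrt H$ gives
$$\Lambda_x\ge(1-1/L)^2-L/H\ge1-2/L,$$
so $I_x\le1/\Lambda_x\le1+4/L$. Hence, for $|\beta|^2\le L$,
$$|f(\alpha+i\beta)|\le\begin{cases}Ce^{\kappa|\beta|^2}&\text{if }|\alpha-w^0|\le\sqrt H/L,\\ Ce^{6\tau L}&\text{for all }\alpha.\end{cases}\tag{2}$$

**Step 2: A window.** Let $Z\sim\mathcal N(0,LI_D)$, and let $\varphi$ be its density, extended to an entire function. A union bound over coordinates gives
$$\mathbb P(|Z|>t)\le2De^{-t^2/(2DL)}.\tag{3}$$
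Define
$$E=\{u\in\mathbb R_+^D:|u-w^0|\le2\varrho\},\qquad\psi(z)=\int_E\varphi(z-u)\,\mathrm du,\qquad\phi=f\psi .$$
For $|\beta|^2\le L$ we have $|\psi(\alpha+i\beta)|\le e^{|\beta|^2/(2L)}\psi(\alpha)\le2\psi(\alpha)$.

The integral of $\psi$ over $\mathbb R^D$ is $\mathrm{vol}(E)\le CL^D$. Since $2\varrho\le\sqrt H/(2L)$, (3) shows that at most a fraction $2De^{-H/(8DL^3)}$ of this integral comes from $|\alpha-w^0|>\sqrt H/L$. For large $C_0$ we have $H/(8DL^3)\ge6\tau L$. So (2) gives
$$\int_{\mathbb R^D}|\phi(\alpha+i\beta)|\,\mathrm d\alpha\le CL^De^{\kappa|\beta|^2}\qquad(|\beta|^2\le L).\tag{4}$$

For $\sigma\in\{\pm1\}^D$, let $\sigma w$ be the coordinatewise product. Since $f$ is even in each coordinate,
$$\sum_\sigma\phi(\sigma w)=f(w)\,\mathbb P\big(\mathrm{abs}(w+Z)\in E\big),$$
where $\mathrm{abs}$ acts coordinatewise. The event on the right holds whenever $|Z|\le\varrho$. By (3) and $d\le1/2$, it fails with probability at most $2D/K$. Together with (1), this gives
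$$\Big|\sum_\sigma\phi(\sigma w)-v^\pi(P)\Big|\le C/K.\tag{5}$$

**Step 3: Fourier decay.** Let
$$\hat\phi(\omega)=(2\pi)^{-D}\int\phi(\alpha)e^{-i\langle\omega,\alpha\rangle}\,\mathrm d\alpha,\qquad W=2\sqrt{dL}.$$
On the tube $|\beta|^2\le L$, the function $f$ is bounded and $\psi$ has Gaussian decay. We may therefore shift the contour to $\mathbb R^D+i\beta$. By (4),
$$|\hat\phi(\omega)|\le CL^De^{\kappa|\beta|^2+\langle\omega,\beta\rangle}.$$
Choose $\beta$ opposite to $\omega$, with length $\min\{|\omega|,W\}/(2\kappa)\le\sqrt L$. Then
$$|\hat\phi(\omega)|\le CL^D\times\begin{cases}e^{-|\omega|^2/(4\kappa)}&\text{if }|\omega|\le W,\\ K^{-d/\kappa}e^{-W(|\omega|-W)/(2\kappa)}&\text{if }|\omega|>W.\end{cases}\tag{6}$$
Index the $D$ coordinates by $j$. Fourier inversion gives
$$\sum_\sigma\phi(\sigma w)=2^D\int\hat\phi(\omega)\prod_j\cos(\omega_jw_j)\,\mathrm d\omega.\tag{7}$$

**Step 4: The statistic.** Define
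$$g(N)=2^D\,\mathrm{Re}\int_{|\omega|\le W}\hat\phi(\omega)\prod_jp_{N_j}\Big(\frac{\omega_j}{2\sqrt{d'}}\Big)\,\mathrm d\omega .$$
This depends on $P^0$ and $\pi$ but not on $P$.

We have $N_j\sim\mathrm{Poi}(d'w_j^2)$. By Lemma 2, $\mathbb E\,g(N)$ is the real part of (7) with the integral restricted to $|\omega|\le W$. By (6) and $W\ge1$, the omitted part is at most $CL^DW^DK^{-d/\kappa}$. With (5), this proves (ii).

For (i), Lemma 2 and (6) bound the integrand by
$$CL^{2D}\exp\Big(\frac{|\omega|^2}{8d'}-\frac{|\omega|^2}{4\kappa}\Big).$$
Since $d'\le1/2$, the exponent is largest at $|\omega|=W$, where it is at most $L/2+3-dL/\kappa$. The ball has volume at most $CL^{D/2}$. This proves (i). ∎

### A.3 Proof of Theorem 1 and Theorem 5(a)

Consider one episode. Let $P^0$ be the empirical matrix of the first $m_0=\lceil m/L\rceil\le2m/L$ entries of each tape. Draw independent $T_x\sim\mathrm{Poi}(d'H)$, and let $N_{xy}$ count the outcome $y$ among the next $T_x$ entries of tape $x$. Given $M$, these counts are independent $\mathrm{Poi}(d'HP_{xy})$ variables, independent of $P^0$.

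With $g$ from Lemma 3, set
$$X=g(N)\,\mathbf 1\{m_0+T_x\le m\text{ for all }x\}.$$
This uses only observed entries. Two bad events affect its mean.

*The rough estimate is too far away.* Okamoto (1958) showed that the frequency $\hat p$ in $n$ Bernoulli$(p)$ trials satisfies $\mathbb P(|\sqrt{\hat p}-\sqrt p|>t)\le2e^{-nt^2}$. Take $t^2=L/m_0$ and a union bound over the $D$ entries. Then $|w(P^0)-w(P)|\le\sqrt{DHL/m_0}\le\varrho$, except with probability $2D/K$.

*A tape runs out.* This requires some $T_x$ to exceed its mean $m(1-3/L)$ by $m/L$. By the Poisson Chernoff bound, this has probability at most $SA\,e^{-m/(4L^2)}\le SA/K$.

Lemma 3 now gives
$$|\mathbb E[X\mid M]-v^\pi_M|\le CL^{3D}K^{-d/\kappa}+\frac CK\,L^{3D}K^{1/2-d/\kappa}\le CL^{3D}K^{-d/\kappa}.$$
The statistics $X_1,\dots,X_K$ are independent and bounded by $CL^{3D}K^{1/2-d/\kappa}$. Hoeffding's inequality gives the claimed bounds, since $D=2S^2A$ in Theorem 1 and $D\le|\mathcal R|S^2A$ in Theorem 5(a).

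Finally, suppose coverage fails with probability at most $K^{-1/2}$. Set $X=0$ on uncovered episodes. The MDPs that cannot produce a covered episode have mass at most $K^{-1/2}$, and Section A.1 applies to all the others. The additional bias is at most $K^{-1/2}(1+\sup|g|)$, which is of the same order as before. ∎

The upper bound in Theorem 4 follows by a union bound over $\Pi$.

### A.4 Proof of Theorem 6

Let $\theta(k\mid s)=\sum_a\pi(a\mid s)\theta_k^{s,a}$. Consider the Markov reward process on $\mathcal K$ with initial law $\sum_s\mu(s)\theta(\cdot\mid s)$ and the following dynamics. At anchor $k$, it collects that anchor's reward, draws a next state $s'$ from that anchor's transition law, and moves to $k'\sim\theta(\cdot\mid s')$. Its value is $v_M^\pi$.

Relabeling the observed next states in the same way gives $m$ independent outcomes from each state of this process. The argument of Section A.1 bounds the anchor rewards by $1/m$. Sections A.2 and A.3 then apply with $|\mathcal K|\le1/d$ states and one action. ∎

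## B Proof of the Lower Bounds

For a finite signed measure $\Delta$ on $[0,\infty)$, define
$$\mathcal L_\Delta(t)=\int e^{-t\lambda}\,\Delta(\mathrm d\lambda),\qquad q_\Delta(j)=\int e^{-d\lambda}\frac{(d\lambda)^j}{j!}\,\Delta(\mathrm d\lambda).$$
Let $\nu_0$ be a probability measure. Call $(\nu_0,\Delta)$ *admissible* if $\Delta$ has total mass zero, $\|\Delta\|\le1$ and
$$\sum_j\frac{q_\Delta(j)^2}{q_{\nu_0}(j)}\le\frac1{4K}.$$

**Lemma 4 (Two Populations).** *Let $(M_\lambda)_{\lambda\ge0}$ be MDPs with target values $v_\lambda$. Suppose a logged episode of $M_\lambda$ can be simulated from one $\mathrm{Poi}(d\lambda)$ variable without knowing $\lambda$. For admissible $(\nu_0,\Delta)$, let*
$$\nu_\pm=\Delta_\pm+(1-\|\Delta\|/2)\,\nu_0,$$
*where $\Delta_\pm$ are the positive and negative parts of $\Delta$. Then every test between $\nu_+$ and $\nu_-$ based on $K$ episodes errs with probability at least $1/4$ under one of them. Consequently, under one of them, any given estimator has error at least $\frac12|\int v_\lambda\,\Delta(\mathrm d\lambda)|$ with probability at least $1/4$.*

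*Proof.* Both $\nu_\pm$ are probability measures, $\nu_+-\nu_-=\Delta$, and $q_{\nu_+}+q_{\nu_-}\ge q_{\nu_0}$. Hence
$$\sum_j\Big(\sqrt{q_{\nu_+}(j)}-\sqrt{q_{\nu_-}(j)}\Big)^2\le\sum_j\frac{q_\Delta(j)^2}{q_{\nu_0}(j)}\le\frac1{4K}.$$
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation distance. So the two laws of the data are within $1/2$ in total variation. This proves the claim for tests. An estimator yields a test by choosing the nearer value. ∎

**Lemma 5 (Hard Mixture).** *For $d\le1/2$ there is an admissible pair such that $\mathcal L_\Delta(t)\ge0$ for all $t\ge0$ and*
$$\mathcal L_\Delta(t)\ge c\,\ell^{-2}K^{-d/t}\qquad(t\ge1/2),$$
*where $c>0$ is an absolute constant.*

When $H\ge2\ell$, put $j_0=\lfloor H/(2\ell)\rfloor\ge H/(4\ell)$. For $t\in[1-j_0/H,1]$ we have $t\ge1/2$ and $1/t\le1+1/\ell$. Hence
$$K^{-d/t}\ge K^{-d}/e.\tag{8}$$

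### B.1 Lower Bounds for Markov Policies

**The instance.** We add a second action to the two-state chain of Ren et al. The states are $s_+$ and $s_-$, and every episode starts at $s_+$.

- The action *flip* moves to the other state.
- The action *wait* at $s_-$ stays at $s_-$ and pays $1/H$. All other rewards are zero.
- The action *wait* at $s_+$ stays with probability $e^{-\lambda/H}$ and otherwise moves to $s_-$.

Assumption 1 holds. The target policy always waits, so
$$v_\lambda=1-\frac1H\sum_{h=0}^{H-1}e^{-\lambda h/H}.\tag{9}$$

The behavior policy runs $m$ blocks of six steps and then flips until the end. Each block starts at $s_+$.

1. At step 1 it waits.
2. At step 2 it reaches $s_-$, by flipping if it is at $s_+$ and waiting otherwise.
3. At step 3 it waits.
4. At steps 4, 5 and 6 it flips, which returns it to $s_+$.

Every block contains all four pairs, so Assumption 2 holds. The only random pair, $(s_+,\text{wait})$, occurs exactly once in each block. The episode is therefore a function of $m$ independent Bernoulli$(1-e^{-\lambda/H})$ variables. To simulate these, throw $\mathrm{Poi}(d\lambda)$ balls uniformly into $m$ bins and record which bins are nonempty. Thus Lemma 4 applies.

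**Proof of Theorem 2.** Take the pair from Lemma 5. By (9), the two values differ by
$$\frac1H\sum_{h=0}^{H-1}\mathcal L_\Delta(h/H)\ge\frac{j_0}H\cdot\frac{cK^{-d}}{e\,\ell^2}\ge\frac{cK^{-d}}{4e\,\ell^3}.$$
Here we kept the last $j_0$ terms and used (8). Lemma 4 completes the proof. ∎

**Proof of the lower bound in Theorem 4.** Let $\pi'$ always flip at $s_+$ and wait with probability $\theta$ at $s_-$. Its value does not depend on $\lambda$. As $\theta$ goes from 0 to 1, this value moves continuously from 0 to $1-1/H$, an interval that contains every $v_\lambda$.

Choose $\theta$ so that the value of $\pi'$ is midway between $v^\pi(\nu_+)$ and $v^\pi(\nu_-)$. Selecting between $\pi$ and $\pi'$ is then a test between the two populations, and a wrong selection loses half of their gap. ∎

**Proof of Proposition 3(a).** Let $k=2J-3$, $\Gamma=(\delta_0-\delta_1)^{*k}$ and $\nu_0=\delta_{1/d}$. The positive and negative parts of $\Gamma$ each have $J-1$ atoms, and $\|\Gamma\|=2^k$. Summing the exponential series gives
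$$\sum_j\frac{q_\Gamma(j)^2}{q_{\nu_0}(j)}=\iint e^{(d\lambda-1)(d\lambda'-1)}\,\Gamma(\mathrm d\lambda)\,\Gamma(\mathrm d\lambda').$$
The right side is a $k$th finite difference with step $d$, in each variable, of the smooth function $e^{(u-1)(u'-1)}$ on $[0,k]^2$. It is therefore at most $C_Jd^{2k}$.

So $(\nu_0,\theta\Gamma)$ is admissible for $\theta=\min\{2^{-k},(4KC_J)^{-1/2}d^{-k}\}$. By (9), the values differ by
$$\frac\theta H\sum_{h=0}^{H-1}(1-e^{-h/H})^k\ge\frac\theta3(1-e^{-1/2})^k .$$
Lemma 4 completes the proof. ∎

**Proof of Proposition 3(b).** Let the probability of staying at $s_+$ be $q=j/(m+1)$, where $j\sim\mathrm{Bin}(m+1,1/2)$. Condition $j$ to be even in one population and odd in the other. The two values of $\mathbb E\,q^h$ differ by
$$2^{-m}\sum_{j=0}^{m+1}(-1)^j\binom{m+1}j\Big(\frac j{m+1}\Big)^h .$$
This finite difference vanishes for $h\le m$, so the two data laws are identical.

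For all $h>m$ it has the same sign, because the $(m+1)$st derivative of $q^h$ is nonnegative. At $h=m+1\le H-1$, its absolute value is
$$2^{-m}\frac{(m+1)!}{(m+1)^{m+1}}\ge(2e)^{-(m+1)}.$$
The value is $1-H^{-1}\sum_{h<H}\mathbb E\,q^h$, so the two values differ by at least $(2e)^{-(m+1)}/H$. ∎

### B.2 Lower Bound for Policies with Memory

**Proof of Theorem 5(b).** There is one state. Action $a_0$ pays 0 and action $a_1$ pays $1/H$. Action $a_2$ pays $1/H$ with probability $(1+e^{-2\lambda/H})/2$, and 0 otherwise.

The behavior policy plays $a_2$ for $m$ steps, $a_1$ for $m$ steps, and $a_0$ afterwards. Both assumptions hold. To simulate the episode, throw $\mathrm{Poi}(d\lambda)$ balls into $m$ bins and record which bins have an even count.

The target policy plays $a_2$ for $T=H-j_0$ steps and remembers the parity of the number of zero rewards. For the remaining steps it plays $a_1$ if this number is even, and $a_0$ otherwise. Its value is
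$$v_\lambda=\frac TH\cdot\frac{1+e^{-2\lambda/H}}2+\frac{j_0}H\cdot\frac{1+e^{-2\lambda T/H}}2 .$$
For the pair in Lemma 5, the square root of (8) gives
$$\int v_\lambda\,\Delta(\mathrm d\lambda)\ge\frac{j_0}{2H}\,\mathcal L_\Delta(2T/H)\ge\frac{cK^{-d/2}}{8\sqrt e\,\ell^3}.$$
Lemma 4 completes the proof. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma 1

Each $\rho_x\ge1$, since the rows sum to 1. Let $\rho_1\ge\rho_2$ be the two largest values, with $\rho_2=1$ if there is only one pair. Let $x_1$ attain $\rho_1$.

*History-dependent policies.* Every trajectory has total reward at most $H/m=1/d$. Summing backwards over the steps, the absolute weights of all trajectories total at most $\rho_1^H$. So $|v^\pi(P)|\le\rho_1^H/d$, which gives the case $\kappa=2$.

*Markov policies.* Since the rows sum to 1, the Bellman recursion remains valid. With $V_{H+1}=0$,
$$Q_h(x)=\sum_{y=(r,s')}P_{xy}\big(r+V_{h+1}(s')\big),\qquad V_h(s)=\sum_a\pi_h(a\mid s)Q_h(s,a).$$
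Suppose a closed disc with center $\zeta$ and radius $U$ contains 0 and every $V_{h+1}(s)$. Put $U'=U+1/m$. Then
$$|Q_h(x)-\zeta|=\Big|\sum_yP_{xy}\big(r+V_{h+1}(s')-\zeta\big)\Big|\le\rho_xU'.$$
Thus 0 and all $Q_h(x)$ with $x\ne x_1$ lie within $\rho_2U'$ of $\zeta$. The single remaining point $Q_h(x_1)$ lies within $\rho_1U'$ of $\zeta$.

Move the center a distance $(\rho_1-\rho_2)U'/2$ in the direction of $Q_h(x_1)$, choosing any direction if $Q_h(x_1)=\zeta$. Give the new disc radius $\bar\rho U'$, where $\bar\rho=(\rho_1+\rho_2)/2$. This disc contains the disc of radius $\rho_2U'$ about $\zeta$. It also contains the segment of length $\rho_1U'$ from $\zeta$ in the chosen direction. It therefore contains 0 and every $Q_h(x)$, and by convexity every $V_h(s)$.

Starting from $U=0$, after $H$ steps we obtain a disc of radius at most $(H/m)\bar\rho^H$ that contains both 0 and $v^\pi(P)=\sum_s\mu(s)V_1(s)$. Hence $|v^\pi(P)|\le2\bar\rho^H/d$. Finally, $\bar\rho\le1+\frac12\sum_x(\rho_x-1)$, which gives the case $\kappa=1$. ∎

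### C.2 Proof of Lemma 2

The $i$th factorial moment of $\mathrm{Poi}(\theta)$ is $\theta^i$. The expectation is therefore the power series of $\cos(2t\sqrt\theta)$.

Comparing coefficients shows that $p_N''-2tp_N'+4Np_N=0$, which is Hermite's equation. Let $n=4N+1$ and $u(t)=e^{-t^2/2}p_N(t)$. Then $u$ is even and
$$u''+(n-t^2)u=0,\qquad u(0)=1,\qquad u'(0)=0.$$
The quantity $(u')^2+(n-t^2)u^2$ has derivative $-2tu^2$, so it is at most $n$ for $t\ge0$. This gives $u^2\le2$ when $t^2\le n/2$.

It also gives $|u'|\le\sqrt n$ on $[0,\sqrt n]$, and hence $|u|\le1+n$ there. For $t\ge\sqrt n$,
$$(u^2)''=2(u')^2+2(t^2-n)u^2\ge0.$$
So $u^2$ is convex on this range and tends to 0, and it is therefore nonincreasing. Thus $|u|\le1+n\le1+2t^2$ whenever $t^2>n/2$. In both cases $|u(t)|\le2(1+t^2)$. ∎

### C.3 Proof of Lemma 5

Set
$$\gamma=1/\ell,\qquad b=\gamma d,\qquad k=\lceil(\ell+1)\log(\ell K)\rceil,\qquad B=kb+2 .$$
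Since $d\log K=\ell-1$, we have
$$kb\le d\log(\ell K)+2,\qquad 2\le B\le5\ell.\tag{10}$$
Let
$$\Gamma=(\delta_0-\mathrm{Exp}(b))^{*k}*(\delta_0-\mathrm{Exp}(1))^{*2},\qquad\Delta=\frac\Gamma{2B},\qquad\nu_0=\mathrm{Exp}(b/2).$$
The Laplace transform of $\Gamma$ is
$$G(t)=\Big(\frac t{t+b}\Big)^k\Big(\frac t{t+1}\Big)^2 .$$
So $\Delta$ has total mass zero, and $\mathcal L_\Delta\ge0$ on $[0,\infty)$. For $t\ge1/2$, (10) and $d/t\le1$ give
$$\mathcal L_\Delta(t)\ge\frac{e^{-kb/t}}{18B}\ge\frac{K^{-d/t}}{90e^4\,\ell^2}.$$
It remains to check the two inequalities in the definition of admissibility.

*Total variation.* Write $\Gamma=\delta_0+\chi(\lambda)\,\mathrm d\lambda$. For real $y$, every factor of $G(iy)$ has modulus at most 1, so
$$|G(iy)-1|\le\min\{2,B/|y|\}.$$
Also,
$$\frac{G'(t)}{G(t)}=\frac{kb}{t(t+b)}+\frac2{t(t+1)},\qquad|G(iy)|\le\frac{y^2}{1+y^2},$$
which gives $|G'(iy)|\le B/(1+y^2)$. By Plancherel's theorem,
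$$\int_0^\infty(1+\lambda^2)\chi^2\,\mathrm d\lambda=\frac1{2\pi}\int\big(|G(iy)-1|^2+|G'(iy)|^2\big)\,\mathrm dy\le\frac{8B+\pi B^2/2}{2\pi}\le B^2 .$$
By Cauchy–Schwarz, $\|\Gamma\|\le1+\sqrt{\pi/2}\,B\le2B$. Hence $\|\Delta\|\le1$.

*Poisson mixtures.* Let $R=\sqrt{1+\gamma/2}\le1+\gamma/4$. Direct integration gives
$$q_{\nu_0}(j)=\frac\gamma{2+\gamma}R^{-2j},\qquad\sum_jq_\Gamma(j)z^j=G(d(1-z)).$$
The second function is analytic for $|z|<1+\gamma$. Parseval's identity on the circle $|z|=R$ gives
$$\sum_j\frac{q_\Delta(j)^2}{q_{\nu_0}(j)}\le\frac{3\ell}{4B^2}\max_{|z|=R}|G(d(1-z))|^2.\tag{11}$$

On this circle, $t=d(1-z)$ has real part at least $-1/2$, so $|t/(t+1)|\le1$. The quantity
$$\Big|\frac t{t+b}\Big|^2=\frac{|1-z|^2}{|1+\gamma-z|^2}$$
is a ratio of affine functions of $\mathrm{Re}\,z$, so it is largest at $z=\pm R$. At $z=R$ the modulus is at most $1/3$. At $z=-R$ it is at most $(8+\gamma)/(8+5\gamma)$, and this bound exceeds $1/3$.

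Using $\log(u/v)\ge2(u-v)/(u+v)$ for $u\ge v>0$, we get
$$2\log\frac{8+5\gamma}{8+\gamma}\ge\frac{8\gamma}{8+3\gamma}\ge\frac1{\ell+1}.$$
The maximum in (11) is therefore at most $e^{-k/(\ell+1)}\le1/(\ell K)$. Since $B\ge2$, the right side of (11) is at most $3/(16K)\le1/(4K)$. ∎
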